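# ON THE LAST-ITERATE CONVERGENCE RATE OF THE BI-ALTERNATING DIRECTION METHOD OF MULTIPLIERS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The bi-alternating direction method of multipliers (BiADMM) is known to have a primal-dual gap of $\mathcal O(K^{-1})$ at the average of all $K$ iterates. We extend this result to the average of the last $\ell$ iterates, for every $1\le\ell\le K$. We assume only closed, proper and convex objectives, a saddle point and solvable subproblems. With $q$ equality constraints, the gap is $\mathcal O(\ell^{-1}(\ell/K)^{\alpha})$ for every $\alpha<2/(\lfloor q/2\rfloor+2)$, with a constant that depends on $q$ and $\alpha$. The case $\ell=1$ is a last-iterate rate for unrelaxed Peaceman–Rachford splitting. A family of linear programs shows that $\alpha$ cannot exceed $2/(\lceil q/2\rceil+1)$. The critical exponent is therefore exactly $4/(q+3)$ for odd $q$, and lies between $4/(q+4)$ and $4/(q+2)$ for even $q$.

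***Index Terms*—** Distributed optimization, bi-alternating direction method of multipliers, Peaceman–Rachford splitting, last iterate

## 1. INTRODUCTION

We study the problem

$$\min_{x,z} f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c, \tag{1}$$

where $f$ and $g$ are closed, proper and convex functions on finite-dimensional spaces and $c\in\mathbb R^q$. Splitting methods solve (1) by treating $f$ and $g$ in turn. Their guarantees often concern an average of the iterates, and one would like to know how much of this averaging is necessary.

Zhang, Heusdens and Kleijn [1] analyzed BiADMM, which alternates over a function containing $f$, $g$ and their conjugates. Their Theorem 2 bounds a primal-dual gap by $\mathcal O(K^{-1})$ at the average of all $K$ iterates. BiADMM generates the iterates of Peaceman–Rachford splitting (PRS) [2] applied to the dual problem. The underlying map is nonexpansive but not averaged, and its orbits need not converge.

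For general convex functions, later work on PRS has kept the averaging or changed the method. He et al. [3] and Davis and Yin [4] proved ergodic $\mathcal O(K^{-1})$ rates, and Chen et al. [5] proved that the averages converge. The nonergodic rates in [3, 4] require under-relaxation, and the one in [6] uses Halpern anchoring. Liu and Hu [7] found sharp last-iterate bounds for Douglas–Rachford splitting with one smooth term. For the subgradient method, Beretta et al. [8] showed that fixing the dimension improves last-iterate bounds. We know of no earlier last-iterate rate for unrelaxed PRS with general convex functions.

In this paper, we bound the gap of [1], under the same assumptions, at the average of the last $\ell$ iterates. Taking $\ell=K$ recovers the rate of [1]. Taking $\ell=1$ gives the rate $\mathcal O(K^{-\alpha})$ without any averaging, for every $\alpha<2/(\lfloor q/2\rfloor+2)$. We then show by linear programs that this threshold is exact for every odd $q$.

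The proof adapts several classical ideas. Nonexpansive dynamics are isometric on their limit sets [9], and we need a quantitative form of this fact. We obtain it by a compactness iteration modelled on De Giorgi's improvement of flatness [10], using Bohr sets and a standard Fourier argument [11]. The number $\lfloor q/2\rfloor$ comes from the argument of Tompkins and Otsuki on flat submanifolds [12, 13].

## 2. BI-ALTERNATING DIRECTION OF MULTIPLIERS

In this section, we recall the method and its gap function, and reduce both to a single sequence in $\mathbb R^q$.

### 2.1. Alternating optimization

For $\rho>0$ and $w=(x,z,\delta,\lambda)$, the augmented primal-dual Lagrangian of [1] is

$$\begin{aligned}\mathcal L_\rho(w)={}&f(x)+g(z)-f^*(A^T\lambda)-g^*(B^T\delta)+\delta^T(c-Ax)+\lambda^T(c-Bz)\\&+\tfrac\rho2\|c-Ax-Bz\|^2-\tfrac1{2\rho}\|\lambda-\delta\|^2 .\end{aligned}$$

Given $(z_k,\delta_k)$, BiADMM minimizes over $x$ and maximizes over $\lambda$ to obtain $(x_{k+1},\lambda_{k+1})$. With these fixed, it minimizes over $z$ and maximizes over $\delta$ to obtain $(z_{k+1},\delta_{k+1})$.

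**Assumption 1.** *The Lagrangian $f(x)+g(z)+\delta^T(c-Ax-Bz)$ has a saddle point $(x^*,z^*,\delta^*)$, and the subproblems of BiADMM have solutions.*

The quantity bounded in [1, Theorem 2], written there as $p(w)+(w-w^*)^TF(w)$, is

$$\begin{aligned}\mathcal G(w)={}&f(x)+g(z)+f^*(A^T\lambda)+g^*(B^T\delta)\\&-\lambda^TAx^*-\delta^TBz^*-\delta^{*T}(Ax+Bz-c).\end{aligned} \tag{2}$$

It is convex, and it is nonnegative by [1, Lemma 2]. It dominates the primal and dual Lagrangian errors, but it is not a feasibility residual.

### 2.2. Relation to Peaceman–Rachford splitting

Put $u_k=\delta_k-\delta^*-\rho B(z_k-z^*)$ and $R=\|u_0\|$. The following relations are standard for PRS.

**Lemma 1.** *For all $i,j,k\ge0$,*

$$\|u_k\|^2-\|u_{k+1}\|^2=4\rho\,\mathcal G(w_{k+1}),\qquad \|u_{i+1}-u_{j+1}\|\le\|u_i-u_j\|.$$

*Proof.* Let $\lambda^+=\delta_k+\rho(c-Ax_{k+1}-Bz_k)$. The $x$-step gives $A^T\lambda^+\in\partial f(x_{k+1})$. Hence $Ax_{k+1}$ is a subgradient of $f^*\circ A^T$ at $\lambda^+$, so $\lambda^+$ solves the strongly concave $\lambda$-step. Thus $\lambda_{k+1}=\lambda^+$. Likewise $\delta_{k+1}=\lambda_{k+1}+\rho(c-Ax_{k+1}-Bz_{k+1})$ and $B^T\delta_{k+1}\in\partial g(z_{k+1})$.

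Write $a=A(x_{k+1}-x^*)$, $b=B(z_{k+1}-z^*)$, $l=\lambda_{k+1}-\delta^*$ and $d=\delta_{k+1}-\delta^*$. Then

$$u_k=l+\rho a,\qquad l-\rho a=d+\rho b,\qquad u_{k+1}=d-\rho b .$$

Therefore $\|u_k\|^2-\|u_{k+1}\|^2=4\rho(l^Ta+d^Tb)$. Fenchel's equality turns (2) into $\mathcal G(w_{k+1})=l^Ta+d^Tb$. The same computation for the difference of two iterations, with the monotonicity of $\partial f$ and $\partial g$, gives the inequality. □

## 3. CONVERGENCE ANALYSIS

In this section, we prove the upper bound. Let $\bar w_{K,\ell}=\frac1\ell\sum_{k=K-\ell+1}^Kw_k$.

**Theorem 1.** *Let $0<\alpha<2/(\lfloor q/2\rfloor+2)$. There is a constant $C=C(q,\alpha)$ such that, under Assumption 1, for all $\rho>0$ and $1\le\ell\le K$,*

$$0\le\mathcal G(\bar w_{K,\ell})\le\frac{R^2}{4\rho\ell}\min\Big\{1,\;C\Big(\frac\ell K\Big)^{\alpha}\Big\}.$$

*In particular, $\mathcal G(w_K)\le CR^2/(4\rho K^{\alpha})$.*

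The first entry of the minimum is the usual telescoping bound. For the second we reverse time. Call $y_0,\dots,y_K\in\mathbb R^q$ *admissible* if

$$\|y_0\|\le\dots\le\|y_K\|\le1,\qquad \|y_i-y_j\|\le\|y_{i+1}-y_{j+1}\|\quad(i,j<K).$$

**Theorem 2.** *For $\beta>1+\lfloor q/2\rfloor/2$, every admissible sequence satisfies $\|y_1\|-\|y_0\|\le C(q,\beta)K^{-1/\beta}$.*

The idea is to approximate part of the sequence by a linear function on a lattice. Dividing the error by $Q$ will cost a factor of about $Q$ in the time direction and $Q^{1/2}$ in each remaining direction. There are at most $\lfloor q/2\rfloor$ remaining directions.

Sections 3.1–3.4 concern admissible sequences only, and reuse letters such as $x$ and $z$.

### 3.1. Constructing charts

Define

$$D_k(i,j)=\|y_{i+k}-y_{j+k}\|^2-\|y_i-y_j\|^2 .$$

This quantity is nonnegative and nondecreasing in $k$. If $Z$ is a random index and $Z'$ an independent copy, the variance identity gives

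$$\mathbb ED_k(i,Z)=\tfrac12\mathbb ED_k(Z,Z')+\|e_k\|^2-\|e_0\|^2,\qquad e_k=y_{i+k}-\mathbb Ey_{Z+k}. \tag{3}$$

For each $0\le r\le q$, fix a simplex in $\mathbb R\times\mathbb R^r$ with the origin in its interior and all vertices of norm less than $1/2$. We take $r+1$ vertices with first coordinate $1/4$, and the last vertex equal to $(-1/4,0)$. Fix $\sigma\in(0,1/20)$ such that each simplex contains the closed ball of radius $6\sigma$ in its interior. Put $\kappa=\sigma^2/(2000q)$.

A *chart* consists of a Euclidean space $X$ of dimension at most $q+1$, a full-rank lattice $\Lambda\subset X$, a linear functional $t$ that is integer-valued on $\Lambda$, a linear map $M:X\to\mathbb R^q$, and a number $H>0$. We write $|\cdot|$ for the norm of $X$, and

$$\tau=t/\|t\|,\qquad \Lambda^+_\varrho=\{a\in\Lambda:|a|\le\varrho,\ t(a)\ge0\}.$$

A lattice point $a$ used as an index stands for the integer $t(a)$. Put

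$$V(a)=y_a-y_0-Ma,\qquad \Delta_sV(a)=V(a+s)-V(a).$$

Let $n$ be the number of lattice points in the closed unit ball, and let $L$ be the maximum of $t$ on them. We require that $n\ge3$, that $t$ be injective on these points, and that the following conditions hold.

**(A)** $\|V(a)\|\le H$ on $\Lambda_1^+$, and $\|y_L\|-\|y_0\|\le H$.

**(B)** For each $b\in\Lambda_1^+$ there is a random integer $G\in[0,K-2L]$ such that, for all $a,a'\in\Lambda_1^+$ and $\iota,\iota'\in\{0,1\}$,

$$\|\mathbb Ey_{a+G}-y_a+Mb\|\le H,\qquad \mathbb ED_L(a+\iota G,\,a'+\iota'G')\le H^2 .$$

Here $G'$ is an independent copy of $G$.

**(C)** $\|y_{2a}-2y_a+y_0\|\ge\kappa H$ whenever $a\in\Lambda_1^+$, $\sigma/8\le|a|\le\sigma/4$ and $\tau(a)\le|a|/2$.

Condition (B) lets $a+G$ imitate the point $a-b$, whose index may be negative. All three conditions survive restriction to a subspace spanned by lattice points, provided $n\ge3$ still holds. Indeed, $L$ and $\|t\|$ can only decrease.

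The *score* of a chart is $nH^{-\beta}$.

**Lemma 2.** *There is $n_0=n_0(q,\beta)$ such that, if an admissible sequence has a chart with $n\ge n_0$, then it has a chart with at least twice the score.*

We prove this by contradiction. Suppose that there are admissible sequences and charts, indexed by $\nu$, with $n\to\infty$ and with scores that cannot be doubled.

All limits are taken along a fixed free ultrafilter. Statements about the $\nu$-th chart are meant for a set of $\nu$ in that ultrafilter, and we suppress $\nu$. We use three standard consequences of diagonal selection:

- A limiting estimate valid for every bounded sequence of lattice points is uniform.
- A limiting estimate valid for every sequence tending to zero holds, with any given slack, on a fixed ball.
- A limit function that depends only on the limit of its argument is continuous.

We also use an elementary fact about lattices.

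**(L)** Given full-rank lattices in a fixed Euclidean space, let $E_\nu$ be spanned by vectors attaining those successive minima that tend to zero. The sublattice in $E_\nu$ has covering radius tending to zero, and contains all lattice vectors shorter than a fixed constant. Consequently, the limits of bounded sequences of lattice points form a countable union of translates of $E=\lim E_\nu$. Also, the sublattice has, in any fixed ball about the origin, at least a constant times as many points as the lattice has in any other fixed ball. To see this, cover the latter ball by small sets and take differences.

By (L), at the cost of a constant factor in the score, we may assume that the covering radius of $\Lambda$ tends to zero. It now suffices to increase the score by an arbitrarily large factor.

We identify $X$ isometrically with $\mathbb R\times\mathbb R^r$, with coordinates $(\tau,\xi)$. Note that $L/\|t\|\to1$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the sequence of charts, but not on $\nu$, the lattice points, or the parameters $h$ and $Q$ below.

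### 3.2. Bounding the loss of distance

Let $t(s)\ge0$, and let $U,U'$ be independent and uniform on $\{0,\dots,J-1\}$. Suppose that $Js$, $a+us$ and $a'+us$ lie in $\Lambda_1^+$ for $0\le u\le J$. Then

$$\mathbb ED_s(a+Us+\iota G,\;a'+U's+\iota'G')\le2H^2/J. \tag{4}$$

Indeed, on each of the $2J-1$ diagonals of the array $(U,U')$ the sum telescopes, and (B) bounds the result by $H^2$.

Choose lattice points $p_0,\dots,p_r$ and $-b_0$ converging to the vertices of the fixed simplex, and let $G$ be given by (B) for $b_0$. For $0\ne s\in\Lambda_\sigma^+$, take $J=\lfloor\sigma/|s|\rfloor$. Assign to the random indices $p_i+Us$ and $G+Us$ the positions $p_i+\frac{J-1}2s$ and $-b_0+\frac{J-1}2s$.

A *probe along $s$* is a mixture $Z$ of these $r+2$ random indices, and $\bar Z\in X$ denotes its mean position. Every vector of norm at most $5\sigma$ is the position of a probe whose weights are all $\gtrsim1$.

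**Lemma 3.** *Let $a,a',s\in\Lambda_\sigma^+$ with $s\ne0$, and let $Z,Z'$ be independent probes along $s$.*

*(i) We have $\mathbb Ey_{a+Z}=y_0+M(a+\bar Z)+O(H)$ and $\mathbb E(y_{a+Z+s}-y_{a+Z})=Ms+O(H|s|)$. Also, $\mathbb ED_s(a+Z,a'+Z')\lesssim H^2|s|$.*

*(ii) We have*

$$\begin{aligned}\mathbb ED_s(a,a'+Z)&\lesssim H\|\Delta_sV(a)\|+H^2|s|,\\ D_s(a,a')&\lesssim H\|\Delta_sV(a)\|+H\|\Delta_sV(a')\|+H^2|s|.\end{aligned}$$

*(iii) If $a'=a+ms$ with $m>0$ real, then $\|\Delta_sV(a)\|\lesssim\|\Delta_sV(a')\|+H/m$.*

*(iv) If $a,a'\in\Lambda^+_{\sigma/2}$ and $0\le k=o(L)$, then $D_k(a,a')=o(H^2)$.*

*Proof.* (i) The first estimate follows from (A) and (B). The second follows from the same bounds after telescoping in $U$. The third is (4).

(ii) First take a probe with $\bar Z=a-a'$ and all weights $\gtrsim1$. Apply (3) to $a$ and $a'+Z$. By (i), $e_0=O(H)$ and $e_s-e_0=\Delta_sV(a)+O(H|s|)$. This gives the first bound for this probe. Its law dominates a constant multiple of the law of any other probe, so the bound holds for all probes.

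Next take $\bar Z=2(a-a')$, and apply (3) to $a$ and the equal mixture of $a'$ and $a'+Z$. Again $e_0=O(H)$, and now

$$e_s-e_0=\Delta_sV(a)-\tfrac12\Delta_sV(a')+O(H|s|).$$

The first term on the right of (3) is controlled by (i) and the bound just proved.

(iii) Put $d=\Delta_sV(a)$ and $d'=\Delta_sV(a')$. Since $t(a')\ge t(a)$, admissibility gives $\|Ms+d\|\le\|Ms+d'\|$. Hence $2\langle Ms,d'-d\rangle\ge\|d\|^2-\|d'\|^2$. Since $\|y_{a'}-y_a-mMs\|\le2H$,

$$D_s(a,a')\ge2\langle y_{a'}-y_a,d'-d\rangle\ge m(\|d\|^2-\|d'\|^2)-4H(\|d\|+\|d'\|).$$

Combine this with (ii) and $|s|\le1/m$. If $\|d\|\ge2\|d'\|$, we obtain $\|d\|^2\lesssim(H/m)\|d\|+(H/m)^2$, which proves (iii).

(iv) Fix $\epsilon>0$. Choose $N$ such that any $N+1$ pairs of vectors in the unit ball of $\mathbb R^q$ include two pairs that are $\epsilon$-close. Take $s_0\to(h,0)$ with $h>0$ small, and put $j_0=\lfloor\sigma/(4h)\rfloor$.

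There are $j_0\le j<j'\le j_0+N$ such that, for $s=(j'-j)s_0$, both $\Delta_sV(a+js_0)$ and $\Delta_sV(a'+js_0)$ have norm at most $\epsilon H$. Apply (iii) with $m=j/(j'-j)\ge j_0/N$, and then (ii). This gives $D_s(a,a')\lesssim H^2(\epsilon+Nh)$. Since $k\le t(s)$, the claim follows by letting $h\to0$ and then $\epsilon\to0$. □

### 3.3. Structure of the limit

From now on, a *point* is a bounded sequence $a$ of lattice points, and $[a]$ is its limit. A point $s$ is *spatial* if $\tau([s])=0$. Let $\Gamma_0$ be the group of points with $[s]=0$. Let $\mathcal D$ be the set of points with $t(a)\ge0$ and $|[a]|<\sigma/2$. On $\mathcal D$ define the bounded function

$$v(a)=\lim V(a)/H .$$

For a finite system $\mu$ of bounded weights on points, write $y(\mu)=\sum\mu(a)y_a$. Define $v(\mu)$ likewise, and let $\mu+s$ be the shifted system. If $\mu$ and $\mu'$ have total weight zero, then

$$\langle y(\mu),y(\mu')\rangle=-\tfrac12\sum_{a,b}\mu(a)\overline{\mu'(b)}\,\|y_a-y_b\|^2. \tag{5}$$

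Suppose that $s$ is spatial and that all points involved lie in $\mathcal D$ before and after the shift. Lemma 3(iv) gives

$$\langle y(\mu+s),y(\mu'+s)\rangle=\langle y(\mu),y(\mu')\rangle+o(H^2). \tag{6}$$

Call $\mu$ *balanced* if it annihilates the affine functions of $[a]$. Add $o(1)$ weights at $r+2$ fixed points near the origin, with $\tau>0$ and affinely independent limits. In this way we can make a balanced $\mu$ annihilate affine functions exactly for each $\nu$, so that $y(\mu)=V(\mu)$. For balanced systems and $|[s]|<\sigma/4$, (6) therefore becomes

$$\langle v(\mu+s),v(\mu'+s)\rangle=\langle v(\mu),v(\mu')\rangle. \tag{7}$$

**Lemma 4.** *There are homomorphisms $\theta_0=0,\theta_1,\dots,\theta_d:\Lambda\to\mathbb R/2\pi\mathbb Z$, depending on $\nu$, and fixed continuous $\mathbb C^q$-valued functions $z_j$ such that*

$$v(a)=\sum_{j=0}^d\big(\lim e^{i\theta_j(a)}\big)\,z_j([a])\qquad(a\in\mathcal D,\ |[a]|<\sigma/4). \tag{8}$$

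*They have the following properties.*

*(a) Near the origin, $z_j(\tau,\xi)=z_j(0,\xi)+O(\tau)$, and $z_j(0,\cdot)$ is smooth.*

*(b) The vectors $z_1(0),\dots,z_d(0)$ are pairwise orthogonal. If $j\ge1$ and $z_j(0)=0$, then $z_j(0,\cdot)$ vanishes near the origin.*

*(c) For each small $h>0$ there is a point $s_h$ with $[s_h]=(h,0)$ such that $\|v(a+s_h)-v(a)\|\lesssim h$ for all $a\in\mathcal D$ with $|[a]|<\sigma/4$.*

*Proof. Step 1: eigenfunctions.* Let $\Omega$ be the open half-ball $\{\tau>0,\ |(\tau,\xi)|<\sigma/2\}$, and let $\mathcal D^\circ$ be the set of points with limit in $\Omega$. Let $\mathcal V$ be the complex span of the affine functions and the coordinates of $v$ on $\mathcal D^\circ$.

If $\mu$ annihilates $\mathcal V$, then by (7) so does $\mu+s$ for $s\in\Gamma_0$. Hence the finite-dimensional space $\mathcal V$ is invariant under $\Gamma_0$. The shifts commute and preserve the supremum norm, so they are simultaneously diagonalizable. Thus

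$$v=\sum_{j=0}^dv_j,\qquad v_j(a+s)=\chi_j(s)v_j(a)\quad(s\in\Gamma_0),$$

with distinct unimodular characters $\chi_0=1,\chi_1,\dots,\chi_d$. Each eigenprojection is a finite linear combination of shifts. The $\chi_j$-eigenspace is spanned by the coordinates of $v_j$, together with the affine functions when $j=0$.

*Step 2: extending the characters.* Fix $j\ge1$ and a nonzero coordinate of $v_j$. It is the limit of a fixed combination of shifts of a coordinate of $V/H$, and its modulus is a continuous function of $[a]$. Multiply that combination by a continuous cutoff with compact support in $\Omega$, positive somewhere where the modulus is positive. We obtain a bounded function $\psi$ on $\Lambda$ with

$$\sum|\psi|^2\asymp n,\qquad \sup_a|\psi(a+s)-\chi_j(s)\psi(a)|\to0\quad(s\in\Gamma_0).$$

The autocorrelation $\Psi(s)=\sum_a\psi(a+s)\overline{\psi(a)}$ therefore satisfies $|\Psi(s)|\ge\Psi(0)/2$ on a fixed ball. Parseval's identity on the dual torus of $\Lambda$ gives

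$$n^3\lesssim\sum_s|\Psi(s)|^2=\int|\hat\psi|^4\le\Psi(0)\max|\hat\psi|^2 .$$

So some homomorphism $\theta_j$ satisfies $|\sum_a\psi(a)e^{-i\theta_j(a)}|\gtrsim n$. Shifting this sum shows that $\lim e^{i\theta_j(s)}=\chi_j(s)$ on $\Gamma_0$. Hence $z_j=(\lim e^{-i\theta_j})v_j$ depends only on $[a]$, and is continuous on $\Omega$. With $z_0=v_0$, this proves (8) on $\mathcal D^\circ$.

*Step 3: proof of (c).* Apply (L) to the lattices

$$\{(a,\varphi)\in\Lambda\times\mathbb R^d:\varphi_j\equiv\theta_j(a)\bmod2\pi\}.$$

Their limit projects onto $X$ and is a countable union of translates of a subspace. That subspace must therefore project onto $X$ as well. So there are fixed reals $\vartheta_j$ and, for each $h$, a point $s=s_h$ with $[s]=(h,0)$ and $e^{i\theta_j(s)}\to e^{ih\vartheta_j}$.

Let $F\subset\mathbb R^q$ be the span of the vectors $v(\mu)$, for real balanced $\mu$ on $\mathcal D^\circ$. Choose such systems $\mu_l$ for which the $v(\mu_l)$ form an orthonormal basis of $F$. Choose also $r+2$ points of $\mathcal D^\circ$ with affinely independent limits. Let $\mathcal P$ be the finite set of all points used in these choices.

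Put $J=\lfloor\gamma/h\rfloor$, with $U,U'$ as in (4). By (8) and continuity, a small $\gamma\in(0,\sigma/8)$, independent of $h$, ensures two things. The shifts of $\mathcal P$ by $0,s,\dots,Js$ stay in $\mathcal D^\circ$. The vectors $f_l=\mathbb Ev(\mu_l+Us)$ form a nearly orthonormal basis of $F$.

Let $b=a+js$ with $1\le j\le J$. From the unit weight at $b$, subtract a combination of the laws of $p+Us$, $p\in\mathcal P$, with bounded coefficients, to obtain a balanced system $\mu$. A shift by $s$ changes each term averaged over $U$ by $O(h)$. In particular, it changes each $f_l$ by $O(h)$, and

$$v(\mu+s)-v(\mu)=v(b+s)-v(b)+O(h).$$

The left side belongs to $F$. Testing it against the $f_l$ and using (5), we obtain

$$\begin{aligned}\|v(b+s)-v(b)\|\lesssim h+\lim H^{-2}\Big(&\sum_{p\in\mathcal P}\mathbb ED_s(b,p+Us)\\&+\sum_{p,p'\in\mathcal P}\mathbb ED_s(p+Us,p'+U's)\Big).\end{aligned}$$

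By (4), the average of the right side over $j$ is $O(h)$. Thus the left side is $O(h)$ for some $j\ge J/2$. Lemma 3(iii) with $m=j$ proves (c).

*Step 4: boundary values.* Applying the eigenprojections to (c) gives $z_j(\tau+h,\xi)-z_j(\tau,\xi)=O(h)$. Hence $z_j$ extends continuously to $\tau=0$, and the first part of (a) holds. Using (c) with $h\to0$ extends (8) to the boundary.

Let $\Omega'$ be the open half-ball of radius $\sigma/8$, and let $[s]=(0,\xi)$ with $|\xi|<\sigma/8$. The annihilator argument of Step 1 shows that, over $\Omega'$, the coordinates of $v(\cdot+s)$ belong to the restriction of $\mathcal V$. Now separate the characters. The coordinates of $z_j(\cdot+(0,\xi))$ lie in the span of the coordinates of $z_j$, together with the affine functions when $j=0$.

Choose a basis $\phi_l$ of this span and dual test functions $\psi_l\in C_c^\infty(\Omega')$. Expand $z_j(\cdot+(0,\xi))$ in this basis and let the argument tend to the origin. We get

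$$z_j(0,\xi)=\sum_l\phi_l(0)\int\psi_l(\zeta)\,z_j(\zeta+(0,\xi))\,d\zeta .$$

This is smooth in $\xi$. If $j\ge1$ and $z_j(0)=0$, all $\phi_l(0)$ vanish, and so does $z_j(0,\xi)$.

Finally, for $j\ge1$ the eigenprojection annihilates constants. Thus $v_j(a)=v(\mu)$ for a balanced $\mu$. For distinct $j,k\ge1$, (7) gives

$$(\chi_j(s)\overline{\chi_k(s)}-1)\langle v_j(a),v_k(a)\rangle=0\qquad(s\in\Gamma_0).$$

So $z_j\perp z_k$ on $\Omega$, and hence at the origin. □

Let $\mathcal J=\{j\ge1:z_j(0)\ne0\}$. Apply (L) to

$$\{(a,\varphi)\in\Lambda\times\mathbb R^{\mathcal J}:\varphi_j\equiv\theta_j(a)\bmod2\pi\},$$

and call the resulting sublattice $\Lambda'\subset E_\nu$. Its elements act as indices, and as arguments of $t$, $M$ and $V$, through their first component.

As in Step 3, $E=\lim E_\nu$ projects onto $X$. Write $E=\mathbb Re\oplus E_0$, where $\tau(e)=1$ and $E_0=E\cap\ker\tau$. Identify $E_\nu$ with $E$ by linear maps that preserve $\tau$ and tend to the identity. For small $x=(0,\xi,\varphi)\in E_0$, put

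$$\omega(x)=z_0(0,\xi)+\sum_{j\in\mathcal J}e^{i\varphi_j}z_j(0,\xi).$$

By Lemma 4, a point $a$ of $\Lambda'$ with $t(a)\ge0$ and a small limit $\tau e+x$ satisfies

$$v(a)=\omega(x)+O(\tau). \tag{9}$$

In particular, $\omega$ is real and smooth, and $\omega(0)=0$. Let $S$ be its second derivative at the origin, a symmetric bilinear map from $E_0\times E_0$ to $\mathbb R^q$.

**Lemma 5.** *For $x,x'\in E_0$,*

$$\langle S(x,x),S(x',x')\rangle=\|S(x,x')\|^2. \tag{10}$$

*Moreover, $S(x,x)\ne0$ for $x\ne0$, and $r':=\dim E_0\le q/2$.*

*Proof.* Let $T,T'$ be the shifts by points of $\Lambda'$ with limits $hx,hx'$, where $h$ is small. We apply polynomials in these shifts to a base point with limit zero. Its value of $t$ is chosen large enough that all resulting points lie in $\mathcal D$.

By Lemma 3(iv), the squared distance between $y_a$ and $y_b$ at these points is, up to $o(H^2)$, an even function of $a-b$. The inner product (5) is thus the pairing of this even function with the convolution of $\mu$ and the reflection of $\mu'$. The two pairs

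$$(T-2+T^{-1},\;T'-2+T'^{-1})\quad\text{and}\quad\big((T-1)(T'-1),\;(T-1)(T'-1)\big)$$

have the same convolution. Dividing by $H^2h^4$, passing to the limit and letting $h\to0$ gives (10). The pair $(T-T^{-1},\,T'-2+T'^{-1})$ has an odd convolution, so

$$\langle y(T-T^{-1}),\,y(T'-2+T'^{-1})\rangle=o(H^2). \tag{11}$$

Suppose that $S(x,x)=0$ for some $x=(0,\xi,\varphi)\ne0$. If $\xi=0$, then $S(x,x)=-\sum\varphi_j^2z_j(0)$, which is nonzero by Lemma 4(b). So $\xi\ne0$. Take a point $s$ with limit $hx$ and $t(s)\ge0$, and put $k=\lfloor\sigma/(5h|\xi|)\rfloor$.

We have $\lim\|y_{2s}-2y_s+y_0\|/H=O(h^3)$. By (6), the same holds after a shift by $js$, for $0\le j\le2k-2$. The vector $y_{2ks}-2y_{ks}+y_0$ is a sum of $k^2$ such second differences. Condition (C) then gives $\kappa\lesssim h$, which is false for small $h$.

Let $\mathcal N$ be the span of the values of $S$. Fix a basis $x_i$ of $E_0$, and vectors $x'_l$ such that the $S(x_l',x_l')$ form a basis of $\mathcal N$. For a small fixed $h$, consider the corresponding vectors

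$$O_i=y(T_i-T_i^{-1})/H,\qquad W_l=y(T_l'-2+T_l'^{-1})/H .$$

The $W_l$ converge to linearly independent vectors.

We claim that the smallest singular value of $(O_1,\dots,O_{r'})$ stays bounded away from zero. Otherwise $\sum m_iO_i\to0$ for unit coefficient vectors $m$. Put $x=\sum(\lim m_i)x_i$. By (6), the same combination tends to zero after a shift by a point with limit $hx$ and $t\ge0$. In the difference of the two combinations the terms in $M$ cancel. That difference tends to $2h^2S(x,x)+O(h^3)$, which is nonzero for small $h$. This proves the claim. With (11), it gives

$$r'+\dim\mathcal N\le q .$$

It remains to apply Otsuki's argument [13]. If $\dim\mathcal N<r'$, the complex homogeneous system $S(\zeta,\zeta)=0$ has fewer equations than unknowns. It thus has a solution $\zeta=x+ix'\ne0$. Then $S(x,x)=S(x',x')$ and $S(x,x')=0$. By (10), both diagonal values vanish, so $x=x'=0$, a contradiction. Hence $2r'\le q$. □

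### 3.4. Improving a chart

*Proof of Lemma 2.* By (10), the second derivative of $\|S(x,x)\|^2$ in the direction $x'$ is $12\|S(x,x')\|^2\ge0$. So $\|S(x,x)\|^{1/2}$ is a norm on $E_0$. John's ellipsoid theorem [14] provides a Euclidean norm $N$ with

$$N(x)^2\le\|S(x,x)\|\le qN(x)^2 .$$

Write $\beta=1+\lfloor q/2\rfloor/2+2\epsilon$. For a large fixed $Q$, put $\tau_0=Q^{-1-\epsilon}$. We define a new chart on $\Lambda'$, with the same $t$, by

$$\begin{gathered}|\tau e+x|'^{\,2}=(\tau/\tau_0)^2+QN(x)^2,\\ M'=M+H\,\omega'(0)x,\qquad H'=20qH/Q .\end{gathered}$$

Primes denote quantities of this chart, except that $\omega'(0)$ is the derivative of $\omega$. For large $Q$, the new unit ball projects into the old one and has $|\varphi_j|<\pi$. Hence $t$ is injective on its lattice points. Also $L'\le\tau_0\|t\|\le L/2$.

By (9), on the new ball of radius 3 and for $t\ge0$,

$$\lim V'/H=\tfrac12S(x,x)+O(\tau_0+Q^{-3/2}),\qquad \lim\|V'\|/H\le5q/Q. \tag{12}$$

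Let $s=s_h$ with $h=2\tau_0$, so that $t(s)\ge L'$. All probes below are along $s$. Lemmas 3 and 4(c) give, for $a,a'$ in a fixed neighbourhood of the origin,

$$D_s(a,a'),\quad \mathbb ED_s(a,a'+Z),\quad \mathbb ED_s(a+Z,a'+Z')\ \lesssim\ H^2\tau_0. \tag{13}$$

*Condition (A).* The first part follows from (12). For the second, put $J=\lfloor1/(4\tau_0)\rfloor$. The old condition (A) gives $\|y_0+JMs\|\le\|y_0\|+2H$. By convexity of the norm and Lemma 4(c),

$$\|y_{L'}\|\le\|y_s\|\le\|y_0\|+2H/J+\|V(s)\|\le\|y_0\|+O(H\tau_0)\le\|y_0\|+H'.$$

*Condition (C).* A point to which the new condition applies has $QN(x)^2\ge3\sigma^2/256$. By (12), its second difference has norm at least $H\sigma^2/(100Q)=\kappa H'$ when $Q$ is large.

*Condition (B).* We first show that, for $a,b$ in the new ball of radius 3 with $t(a),t(b)\ge0$,

$$D_s(a,b)\lesssim H^2\tau_0Q^{-1}\log Q. \tag{14}$$

Consider first a pair $a,a+d$ in $\Lambda'$, where $\tau(a)\lesssim\tau_0$, $|a|+|d|\lesssim Q^{-1/2}$, and $d$ is spatial. By symmetry we may assume that $t(d)\ge0$. Put

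$$P_j=\lim D_s(a,a+2^jd)/H^2\qquad(0\le j\le k).$$

Here $4^k\asymp Q$ is chosen so that all these points stay where (9) and (13) hold.

The second difference of $v$ at $a$ with step $2^jd$ is $O(4^j/Q)$ by (9). It changes by $O(\tau_0)$ under the shift $s$. Lemma 3(iv) shows that $D_s(a+2^jd,a+2^{j+1}d)/H^2$ also tends to $P_j$. The parallelogram law now gives

$$4P_j\le P_{j+1}+O(\tau_04^j/Q).$$

Since $P_k\lesssim\tau_0$, iteration gives the bound (14) for this pair.

For general $a,b$, write their limits as $\tau_ae+x_a$ and $\tau_be+x_b$. Choose $a^*$ with limit $\tau_ae+2x_b-x_a$ and $t(a^*)\ge0$. Then $(a+a^*)/2=b+O(\tau_0)$.

Let $W$ equal $a$ or $a^*$, each with probability $(1-\eta)/2$, and a probe with probability $\eta$. Take $\eta$ to be a sufficiently large constant times $\tau_0$. The probe can then be chosen so that the mean position of $W$ in $X$ is exactly that of $b$.

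Apply (3) to $b$ and $W$. By (9) and Lemmas 3(i) and 4(c), we have $e_0=O(H/Q)$ and $e_s-e_0=O(H\tau_0)$. Hence, by (13),

$$D_s(a,b)\lesssim D_s(a,a^*)+\eta H^2\tau_0+H^2\tau_0/Q .$$

The pair $a,a^*$ is of the type already treated, which proves (14).

Now let $b$ lie in the new unit ball, with $t(b)\ge0$. Choose $b^*$ with limit $-x_b\in E_0$ and $t(b^*)\ge0$. Let $\tilde G$ equal $t(b^*)$ with probability $1-\eta$ and a probe with probability $\eta\asymp\tau_0$. Choose the probe so that the mean position in $X$ is exactly that of $-b$. Then

$$0\le\tilde G\le K-L\le K-2L'.$$

For $a$ in the new unit ball with $t(a)\ge0$, Lemma 3(i) gives

$$\mathbb Ey_{a+\tilde G}-y_a+M'b=V'(a+b^*)-V'(a)+O(H\tau_0).$$

By (12), its norm is at most $H'$.

For the second inequality in (B), use $D_{L'}\le D_s$. The event that a probe occurs has probability $O(\tau_0)$, and contributes $O(H^2\tau_0^2)$ by (13). The remaining terms are covered by (14). The total is $O(H^2Q^{-2-\epsilon}\log Q)$, which is less than $H'^2$ for large $Q$.

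*The score.* The covering radius of $\Lambda'$ tends to zero, so its point counts are asymptotically proportional to volumes. With (L), this gives $n'\gtrsim n\tau_0Q^{-r'/2}$, and in particular $n'\ge3$. By Lemma 5,

$$\frac{n'H'^{-\beta}}{nH^{-\beta}}\gtrsim Q^{\beta-1-\epsilon-r'/2}\ge Q^{\epsilon}.$$

Since $Q$ can be arbitrarily large, we have the required contradiction. □

The two theorems now follow.

*Proof of Theorem 2.* We may assume that $K\ge2$ and $\Delta:=\|y_1\|-\|y_0\|>0$. Take $X=\mathbb R$, $L=\lfloor K/2\rfloor$, $\Lambda=L^{-1}\mathbb Z$, $t(a)=La$, $M=0$ and $H=2$. Conditions (A) and (B) hold with $G=0$, and (C) is vacuous. This chart has score at least $2^{-\beta}K$.

Every chart has $H\ge\Delta$ and $n\le2K+1$, so the scores are bounded. Repeated use of Lemma 2 therefore ends at a chart with $n<n_0$. It follows that $2^{-\beta}K\le n_0\Delta^{-\beta}$. □

*Proof of Theorem 1.* By convexity of $\mathcal G$ and Lemma 1,

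$$\mathcal G(\bar w_{K,\ell})\le\frac{\|u_{K-\ell}\|^2-\|u_K\|^2}{4\rho\ell}.$$

The numerator is at most $R^2$. If $R>0$, the sequence $y_i=u_{K-i\ell}/R$, $0\le i\le\lfloor K/\ell\rfloor$, is admissible. The numerator is also at most $2R^2(\|y_1\|-\|y_0\|)$. Apply Theorem 2 with $\beta=1/\alpha$ and use $\lfloor K/\ell\rfloor\ge K/(2\ell)$. □

## 4. APPLICATION TO LINEAR PROGRAMMING

In this section, we show that the exponent in Theorem 1 cannot be improved for odd $q$, even for linear programs. Rotations generated by two lines are a standard source of examples for splitting methods, and [15] combines one with a scalar component. We use rotations at several time scales, a slow translation, and one inequality constraint.

**Theorem 3.** *Let $q\ge1$, $\rho>0$ and $1\le\ell\le K$, and put $m=\lceil q/2\rceil-1$. There are a problem (1) with polyhedral $f,g$ satisfying Assumption 1, and an initial point with $R>0$, such that*

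$$\mathcal G(\bar w_{K,\ell})\ge\frac{R^2}{40(m+4)\rho\ell}\Big(\frac\ell K\Big)^{2/(m+2)}.$$

*Proof.* Multiplying $f$, $g$ and the dual variables by $\rho$ reduces the claim to $\rho=1$. For even $q$ we add an unused coordinate, so we may assume that $q=2m+1$. Identify $\mathbb R^q$ with $\mathbb C^m\times\mathbb R$, and take $A=I$, $B=-I$ and $c=0$.

The functions below are nonnegative and vanish at the origin. Hence the origin is a saddle point, and $\mathcal G$ is the sum of the four nonnegative terms $f,g,f^*,g^*$. The iteration reads

$$\begin{gathered}x_{k+1}=\operatorname{prox}_f(u_k),\qquad \lambda_{k+1}=u_k-x_{k+1},\\ u_{k+1}=(2\operatorname{prox}_g-I)(2\operatorname{prox}_f-I)u_k .\end{gathered}$$

Put

$$N=(K/\ell)^{1/(m+2)},\qquad \theta_j=2\pi/(\ell N^j)\quad(1\le j\le m).$$

Let $g(\zeta,h)=h/(2K)$ if $h\ge0$ and $\zeta_j\in e^{i\theta_j/2}\mathbb R$ for all $j$, and let $g=\infty$ otherwise. Let $f_0$ be the indicator function of the subspace $W=\mathbb R^m\times\mathbb R$.

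With $f=f_0$, an iteration rotates $\zeta_j$ by $\theta_j$ and decreases $h$ by $1/K$, as long as $h\ge1/(2K)$. One orbit is

$$\tilde u_{K-1-p}=(e^{-ip\theta_1},\dots,e^{-ip\theta_m},\,1+p/K),\qquad 0\le p\le K-1.$$

We start from $u_0=\tilde u_0$, so that $R^2\le m+4$. If $m=0$, take $f=f_0$. Then $z_k\ge1/2$ for $1\le k\le K$, and $\mathcal G(\bar w_{K,\ell})\ge1/(4K)$, which suffices.

For $m\ge1$, put

$$a=(1,\dots,1,-\tfrac12),\qquad \eta=1/(4N^2),\qquad b=m-\tfrac12-\eta>0 .$$

Let $f$ be the indicator function of $\{x\in W:\langle a,x\rangle\le b\}$. We have

$$\langle a,\tilde u_{K-1-p}\rangle=b+\eta-\sum_j(1-\cos p\theta_j)-\frac p{2K}. \tag{15}$$

For $p\ge\ell$ this is at most $b$. Indeed, if $p/\ell\ge N^m/2$, then $p/(2K)\ge\eta$. Otherwise some $j$ satisfies $p\theta_j/(2\pi)\in[1/(2N),1/2]$, and then $1-\cos p\theta_j\ge2/N^2$. Hence $u_k=\tilde u_k$ for $k\le K-\ell$.

Let $\mu_k=(\langle a,u_{k-1}\rangle-b)_+/\|a\|^2$, which vanishes for $k\le K-\ell$. The point $x_k$ is the projection of $u_{k-1}$ onto $W$, minus $\mu_ka$. Nonexpansiveness of the reflections gives

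$$\|u_{K-1}-\tilde u_{K-1}\|\le2\|a\|\sum_{k<K}\mu_k .$$

By (15) with $p=0$,

$$\|a\|^2\mu_K\ge\eta-2\|a\|^2\sum_{k<K}\mu_k,\qquad\text{so}\qquad\sum_{k\le K}\mu_k\ge\frac\eta{2\|a\|^2}.$$

Finally, $\lambda_k\in\mu_ka+W^\perp$, and $f^*$ equals $b\mu$ on $\mu a+W^\perp$ for $\mu\ge0$. Since $b/\|a\|^2\ge1/5$,

$$\mathcal G(\bar w_{K,\ell})\ge\frac b\ell\sum_{k\le K}\mu_k\ge\frac\eta{10\ell}=\frac1{40\ell}\Big(\frac\ell K\Big)^{2/(m+2)}.\qquad\square$$

**Remark 1.** *Theorem 3 is a worst-case statement, and the problem depends on $K$ and $\ell$. It shows that no polynomial last-iterate rate for $\mathcal G$ holds in all dimensions. It also shows that, for $q\ge3$, a uniform bound $\mathcal O(R^2/(\rho K))$ on $\mathcal G(\bar w_{K,\ell})$ requires $\ell$ to be at least a fixed fraction of $K$.*

## 5. CONCLUSION

We have extended the $\mathcal O(K^{-1})$ gap bound for BiADMM to terminal averages of every length, down to the last iterate, without further assumptions on the objective functions. For odd $q$, the worst-case last-iterate gap is $(R^2/\rho)K^{-4/(q+3)+o(1)}$. For even $q$, we have only located the critical exponent in $[4/(q+4),\,4/(q+2)]$. The constant in Theorem 1 comes from compactness and is not explicit, and we have not shown that the bound holds at the critical exponent itself.
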